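# NP-completeness of Minimum Switching Network and Minimum Circuit Depth Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A switching network, or contact network [1], is an undirected graph whose edges are labelled by literals. It outputs 1 when the true literals connect two terminals. Every binary decision diagram (BDD) becomes such a network when the directions of its edges are forgotten, and Boolean formulas are the series-parallel case. Finding a smallest network for a given function is among the oldest problems of logic synthesis. Yablonskii argued in 1959 that it requires exhaustive search (see [2]).

Takenaga and Yajima [3] proved that identifying a minimum ordered BDD from examples is NP-complete. Later, [4] and [5] proved inapproximability for ordered BDDs and automata, and [6] treated read-once diagrams. These results concern restricted representations, and they depend on leaving values of the function unspecified. Indeed, a minimum ordered BDD can be found in polynomial time from a complete truth table, even when the ordering is free [7].

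For unrestricted representations of incompletely specified functions, [8] proves NP-hardness for circuits and formulas. [9] proves hardness for general BDDs under the Exponential Time Hypothesis (ETH). For complete truth tables, [10] proves NP-hardness for DNF, and [11] does so for constant-depth formulas under randomized quasi-polynomial reductions. Unrestricted formula size is hard to compute under ETH [12], and hard to approximate if factoring is hard [13]. Neither of the last two results gives NP-hardness.

In this paper, the function is given by its complete truth table of length $N$. We prove the following under randomized polynomial time reductions.

- Minimizing a switching network is NP-complete, and it is NP-hard within some constant factor.
- Minimizing the depth of an unrestricted AND/OR/NOT circuit is NP-complete. For some $\delta>0$, it is NP-hard within an additive error of $\delta\log\log N$, and minimizing a series-parallel network is NP-hard within a factor of $(\log N)^\delta$.

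Both reductions construct a function from random tables. Counting bounds its size by the entropy of the tables, but this entropy is the same for yes-instances and no-instances. We therefore force part of the information to be stored several times, so that choosing this part is NP-hard.

In the first proof, that part is the common information of Gray and Wyner [14, 15], and the upper bound adapts Lupanov's synthesis [16]. The second proof combines Hirahara's secret-sharing reduction [8] with Tal's lower bound method [17]. It removes the unspecified values by using the fact that, in a formula, a conjunction is much cheaper than a parity.

As in [3], the results imply hardness of learning. Here the hardness holds even with membership queries under the uniform distribution.

## 2 Switching Networks and Circuit Depth

Logarithms have base 2. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

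A *switching network* is an undirected multigraph with two terminal nodes. Each edge, called a *contact*, is labelled by a literal, and is *closed* when that literal is true. The network outputs 1 iff a path of closed contacts joins the terminals. $SN(f)$ is the minimum number of contacts in a network for $f$.

A *formula* is a binary tree of AND and OR gates with literals at the leaves. Formulas correspond to series-parallel networks, with leaves as contacts. $L(f)$ is the minimum number of leaves in a formula for $f$.

$D(f)$ is the minimum depth of a circuit for $f$ with AND and OR gates of fan-in two, where negations and constants are free. We put $\|f\|=2^{D(f)}$. Unfolding a circuit shows that $L(f)\le\|f\|$.

**Propositions**

1. Let $g$ be non-constant, and give each variable a positive integer weight. Let the *cost* of a network be the total weight of the labels of its contacts. Obtain $F$ from $g$ by replacing each variable of weight $w$ by the OR of $w$ new variables. Then $SN(F)$ is the minimum cost of a network for $g$.
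2. If $f$ is the AND or the OR of $f_1,\dots,f_r$, then $\|f\|\le2\sum_i\|f_i\|$.
3. $\|f_1\oplus\dots\oplus f_r\|\le4r^2\max_i\|f_i\|$.

**Proof** 1. Replace a positive contact by $w$ contacts in parallel, and a negative contact by $w$ contacts in series. Conversely, in a network for $F$, keep the least used copy of each variable and set the other copies to 0. (Weighted variables are used in a similar way in [18, 12].)

2. By Kraft's inequality, depth $\lceil\log\sum_i\|f_i\|\rceil$ suffices.

3. A balanced parity tree adds depth $2\lceil\log r\rceil$. □

## 3 Minimization of Completely Specified Functions

### 3.1 NP-completeness of the Minimum Switching Network Problem

**Definition :** MINIMUM SWITCHING NETWORK
**Input :** The truth table of $f$, of length $N$, and an integer $k$.
**Output :** Is $SN(f)\le k$?

**Definition :** MINIMUM CIRCUIT DEPTH
**Input :** The truth table of $f$, of length $N$, and an integer $k$.
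**Output :** Is $D(f)\le k$?

Both problems are in NP. A DNF shows that $SN(f)$ and $\|f\|$ are $O(N\log N)$, so an optimal network or unfolded circuit can be guessed and checked.

Our reductions run in randomized polynomial time. They always map yes-instances to yes-instances, and they map no-instances to no-instances with probability at least $1/2$. NP-hardness below refers to such reductions. A problem that is NP-hard in this sense is not in P unless NP = ZPP. We assume throughout that the instance being reduced is sufficiently large.

**Theorem 1** MINIMUM SWITCHING NETWORK is NP-complete. Moreover, for some constant $\varepsilon_0>0$, it is NP-hard to distinguish $SN(f)\le k$ from $SN(f)>(1+\varepsilon_0)k$.

**Proof** We reduce from the following problem, which is NP-hard for some constant $0<\eta<1$ [19].

**Definition :** GAP INDEPENDENT SET
**Input :** A graph $G=(V,E)$ with $n$ vertices and maximum degree at most 3, and an integer $a$.
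**Output :** Is the independence number $\alpha(G)$ at least $a$, or at most $a-\eta n$?

Fix a proper coloring $c:V\to\{1,2,3,4\}$. A *configuration* $X$ consists of a bit $p_u$ for each vertex $u$, and two bits $r_{e,u},r_{e,w}$ for each edge $e=\{u,w\}$, subject to

$$r_{e,u}\oplus r_{e,w}=p_up_w .$$

There are $2^h$ configurations, where $h=n+|E|\le5n/2$. Let $Y_u$ consist of $p_u$ and the bits $r_{e,u}$ for $e\ni u$. Let $U_c$ collect the $Y_u$ of color $c$. For a random configuration, put

$$\tau(X)=\sum_{c=1}^4H(U_c)-H(X)\ \ge0 .$$

We define $\tau(X\mid W)$ in the same way, using conditional entropies.

The relation on an edge is the oblivious transfer correlation, whose common information is studied in [20]. The next lemma relates it to independent sets. The conditioning step is in the spirit of [21].

**Lemma 1** For each $0<\varepsilon<1$ there is a constant $K$, independent of $G$, such that every random configuration $X$ and every finite random variable $W$ satisfy

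$$H(X\mid W)\le\alpha(G)+\varepsilon|E|+K\,\tau(X\mid W).$$

**Proof** By averaging over the values of $W$, we may omit $W$.

For an edge $e=\{u,w\}$, put $Z_u=(p_u,r_{e,u})$ and $Z_w=(p_w,r_{e,w})$. We claim that if these are independent, then one of them is constant. Otherwise there are $(p,r)\ne(p',r')$ and $(q,s)\ne(q',s')$ such that all four combinations satisfy the edge equation. This forces $p\ne p'$ and $q\ne q'$. Adding the four equations then gives $0=(p\oplus p')(q\oplus q')=1$.

By compactness, there is therefore $\gamma=\gamma(\varepsilon)>0$ such that $I(Z_u;Z_w)<\gamma$ implies $\min(H(Z_u),H(Z_w))<\varepsilon$. We put $K=3/\gamma$ and use induction on the size of the support of $X$.

Suppose that every edge has $I(Z_u;Z_w)<\gamma$. For each edge, choose an endpoint whose pair has entropy below $\varepsilon$. The vertices that are never chosen form an independent set. Their bits $p_u$, together with the chosen pairs, determine $X$. Hence $H(X)\le\alpha(G)+\varepsilon|E|$.

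Otherwise, some edge has $I(Z_u;Z_w)\ge\gamma$. The variable $Z=(Z_u,Z_w)$ is non-constant and has at most 8 values. Since $u$ and $w$ have different colors,

$$\sum_cH(U_c\mid Z)\le\sum_cH(U_c)-H(Z_u)-H(Z_w).$$

Also $H(X\mid Z)=H(X)-H(Z)$, so $\tau(X\mid Z)\le\tau(X)-\gamma$. Applying the induction hypothesis for each value of $Z$ gives

$$H(X)\le3+H(X\mid Z)\le3+\alpha(G)+\varepsilon|E|+K(\tau(X)-\gamma).$$

Since $K\gamma=3$, the lemma follows. □

We now describe the reduction. Put $\zeta=\eta/10$ and $\varepsilon=\zeta/3$, and take $K$ from Lemma 1. Put $\beta=\lceil5K\rceil+4$ and $\theta=\zeta/(20(\beta+1))$. All of these are constants. Let

$$m=\Big\lceil\frac{2\log n}{\theta}\Big\rceil,\quad M=\Big\lceil\frac m\theta\Big\rceil,\quad \ell=12\Big\lfloor\frac{(1-\theta)m}{12}\Big\rfloor,\quad\Lambda=2^mM^2,\quad\lambda=\ell\Lambda .$$

Draw $\lambda$ independent uniform configurations, indexed by

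$$(\xi,i,j,t_1,t_2)\in\{0,1\}^m\times[M]\times[M]\times[12]\times[\ell/12].$$

We define a function $g$ with two kinds of variables.

- The *common* variables have weight $\beta+1$. They are $\xi\in\{0,1\}^m$, $z\in\{0,1\}^M$, and binary codes for $t_1$, $t_2$, a vertex $u$ and a claimed value $y$ of $Y_u$.
- The *private* variables have weight $\beta$. They are $x^1,\dots,x^4\in\{0,1\}^M$.

An input is *well formed* if the codes are valid, $z$ contains a single 1, and the private variables contain a single 1, which lies in $x^{c(u)}$. Let $i$ and $j$ be the positions of these two 1's. We set $g=1$ iff the input is well formed and $Y_u=y$ in configuration $(\xi,i,j,t_1,t_2)$.

The reduction outputs the function $F$ of Proposition 1. It has $O(\log n)$ variables, so its truth table can be written in polynomial time. Put $A=(\beta+1)h-\alpha(G)$.

**Lemma 2** For every choice of the configurations, $SN(F)\le\Lambda(A+\zeta n)$.

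**Proof** Take a maximum independent set $J$, and assign each edge to an endpoint outside $J$. The *record* of a vertex $w$ consists of $p_w$ and the bits $r_{e,w}$ of the edges assigned to $w$. It has $b_w\le4$ bits. We have $\sum_wb_w=h$, and $b_w=1$ for $w\in J$.

The statement $Y_u=y$ is a conjunction of one test on each record.

- For $w=u$, the record must agree with $y$.
- If $e=\{u,w\}$ is assigned to $w$, its edge equation must hold, with $p_u$ and $r_{e,u}$ taken from $y$.
- For any other $w$, the test is true.

We connect in series a network that checks well-formedness and one network for each test. From now on the input is assumed to be well formed.

Let $w\notin J$. Divide the 12 values of $t_1$ into $b_w$ equal groups. For fixed $\xi,i,j$ and a fixed group, the records of $w$ form a word of $\ell$ bits. The network for $w$ has a *row node* for each triple $(\xi,j,\text{group})$, and a *word node* for each element of $\{0,1\}^\ell$. It has three parts.

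1. Each row node is joined to the left terminal by its own subnetwork, which conducts iff the input selects this row. This takes $m+O(1)$ contacts, since $j$ is tested by $x^1_j\vee\dots\vee x^4_j$.
2. For each $i$, a contact labelled $z_i$ joins each row node to the node of the corresponding word.
3. Each word node is joined to the right terminal by its own subnetwork. This reads $t_1,t_2,u,y$, and conducts iff the indicated record of the word passes the test. A DNF with $n(\log n)^{O(1)}$ contacts suffices.

Exactly one subnetwork in part 1 conducts, and each row node has at most one closed contact in part 2. A simple path of closed contacts between the terminals therefore passes through the selected row to the correct word node. Any other row node is a dead end, so the path must continue through the subnetwork of this word. Thus the network computes the test.

For $w\in J$ we exchange the roles of $i$ and $j$, and label the contacts of part 2 by $x^{c(w)}_j$. We also add, in parallel, a network of $O(\log n)$ contacts for $u\ne w$.

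Part 2 has $b_w\Lambda$ contacts. Summed over all $w$, its cost is

$$\Lambda\big((\beta+1)(h-\alpha(G))+\beta\alpha(G)\big)=\Lambda A .$$

There are $h\Lambda/M$ row nodes in all, so part 1 costs at most $2\theta(\beta+1)h\Lambda\le\zeta n\Lambda/4$. Since $2^\ell\le2^m/n^2$, everything else costs $o(n\Lambda)$. □

**Lemma 3** The expected value of $SN(F)$ is at least $\Lambda(A-\zeta n)$.

**Proof** Regard all the configurations as one uniform configuration $X$ of the disjoint union of $\lambda$ copies of $G$. Then $H(X)=\lambda h$.

For each $X$, fix a connected network of minimum cost for $g$. Let it have $v$ nodes and $s$ contacts. Of these contacts, let $s_0$ be labelled by common variables and $s_c$ by variables of $x^c$. Its cost is $\beta s+s_0$. By Lemma 2, $s$ and $v$ are $O(n\Lambda)$.

A node number and a label together take $m+\log n+O(\log m)$ bits, which is at most $\ell'=(1+\theta)m$. Hence any $b$ of the contacts can be described in $b\ell'+O(n\Lambda)$ bits. To do so, attach each contact to one endpoint, give the number attached to each node in unary, and list the other endpoints and the labels.

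Let $\sigma,\sigma_0,\sigma_c,\nu$ be the expectations of $s,s_0,s_c,v$, each multiplied by $\ell'$. Put $\Delta=\sigma-\lambda h$. We bound entropies by expected lengths of prefix-free descriptions. The symbol $\lesssim$ suppresses an additive term $O(n\Lambda\log m)=o(n\lambda)$.

1. The network determines $X$. A spanning tree with its labels takes $O(v\log m)$ bits, and we number the nodes in preorder. Only $s-v+1$ contacts remain to be described. Thus $\lambda h\lesssim\sigma-\nu$, that is,
$$0\le\nu\lesssim\Delta .$$

2. Let $\Pi_c$ be the partition of the nodes into the components formed by the contacts labelled by negative literals of $x^c$. Let $W$ consist of $v$, the terminals, the contacts with common labels, and $\Pi_1,\dots,\Pi_4$. A partition takes at most $v\ell'$ bits, so
$$H(W)\lesssim\sigma_0+4\nu\lesssim\sigma_0+4\Delta .$$

3. When $x^{c'}=0$, the contacts labelled by $x^{c'}$ affect connectivity only through $\Pi_{c'}$. So $W$ and the contacts labelled by $x^c$ determine $g$ on all inputs where the other private variables are 0. These values determine $U_c$. Therefore
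$$H(U_c\mid W)\lesssim\sigma_c .$$

Since $H(X\mid W)\ge\lambda h-H(W)$, we obtain

$$\lambda h-\sigma_0-4\Delta\lesssim H(X\mid W),\qquad\tau(X\mid W)\lesssim5\Delta .$$

Lemma 1 now gives

$$\lambda(h-\alpha(G)-\varepsilon|E|)\lesssim\sigma_0+(5K+4)\Delta\lesssim\sigma_0+\beta\Delta .$$

Adding $\beta\lambda h$ to both sides yields

$$\lambda(A-\varepsilon|E|)\lesssim\sigma_0+\beta\sigma=\ell'\,\mathbb E[SN(F)].$$

Finally, $\lambda/\ell'\ge(1-3\theta)\Lambda$, $\ \varepsilon|E|\le\zeta n/2$, and $3\theta A\le3\zeta n/8$. The lemma follows. □

Put $k=\lfloor\Lambda((\beta+1)h-a+\zeta n)\rfloor$. If $\alpha(G)\ge a$, then $SN(F)\le k$ by Lemma 2.

Suppose that $\alpha(G)\le a-10\zeta n$. By Lemmas 2 and 3, the random variable $\Lambda(A+\zeta n)-SN(F)$ is nonnegative and has mean at most $2\zeta n\Lambda$. By Markov's inequality, with probability at least $1/2$,

$$SN(F)\ge\Lambda(A-3\zeta n)\ge k+6\zeta n\Lambda .$$

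Since $k\le3(\beta+1)n\Lambda$, the theorem holds with $\varepsilon_0=\zeta/(\beta+1)$. □

### 3.2 Circuit Depth and Series-Parallel Networks

Depth is logarithmic in formula size, so a small constant gap in size need not change it at all. We now obtain an unbounded gap by a different reduction.

**Theorem 2** MINIMUM CIRCUIT DEPTH is NP-complete. Moreover, for some constant $\delta>0$, it is NP-hard to distinguish

$$D(f)\le k\qquad\text{from}\qquad L(f)>2^k(\log N)^\delta .$$

Hence it is NP-hard to approximate $L(f)$ within a factor of $(\log N)^\delta$, or to find an upper bound on $D(f)$ with additive error at most $\delta\log\log N$.

**Proof** We use four published results.

- **(A)** [22], in the range used in [8]. There are positive integers $q,c_0$ with the following property. For $2\le R\le\log n$, a SAT instance of length $n$ can be mapped in polynomial time to a system of $q$-ary constraints. The constraints are indexed by strings of $O(\log n)$ bits, and the alphabet has size at most $R^{c_0}$. A satisfiable instance gives a satisfiable system. Otherwise no assignment satisfies more than a $1/R$ fraction of the constraints.
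- **(B)** [23]. One can efficiently construct $\Gamma:\{0,1\}^t\to\{0,1\}^r$ with $t=O(\log r)$, such that every nontrivial character of $\{0,1\}^r$ has average at most $1/2$ in absolute value over the outputs of $\Gamma$.
- **(C)** [24]. Let $v_1,\dots,v_d$ be a stationary random walk on a regular graph whose nontrivial normalized eigenvalues are at most $1/2$ in absolute value. For any functions $f_i$ into $[0,1]$, the sum $\sum_if_i(v_i)$ exceeds its mean by $d/4$ or more with probability at most $2e^{-d/128}$.
- **(D)** [25, 26]. The $\pm1$-valued function of a formula with $r$ leaves is approximated pointwise within $2/3$ by a real polynomial of degree $O(\sqrt r)$.

Apply (A) with $R=\lfloor(\log n)^{1/(3c_0q)}\rfloor$. We may assume that the alphabet $\Sigma$ has size exactly $R^{c_0}$. We may also assume that each constraint has $q$ distinct variables and at least one satisfying tuple.

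Next we balance the system. Replace a variable that occurs in $j$ constraints by $2^{\lceil\log j\rceil}$ copies. Let each constraint choose its copies independently and uniformly, using further index bits. The optimum does not change, as one sees by keeping a random copy of each variable.

Let $V$ be the new set of variables, and index the new constraints by $e\in\{0,1\}^\mu$, where $\mu=O(\log n)$. Each variable now occurs in at most a $2q/|V|$ fraction of the constraints. Constraint $e$ has variables $v_1(e),\dots,v_q(e)$ and a set $S(e)\subseteq\Sigma^q$ of satisfying tuples.

Put

$$d=|\Sigma|^q=\Theta((\log n)^{1/3}),\qquad w=8d,\qquad\Lambda=|V|\,2^{\mu+2w}.$$

Draw independent uniform words

$$T_i(v,a,x,z)\in\{0,1\}^w\qquad(i\in[d],\ v\in V,\ a\in\Sigma,\ x\in\{0,1\}^\mu,\ z\in\{0,1\}^{2w}).$$

We write $T$ for the collection of all these words. Take $\Gamma$ from (B) with $r=2\mu$.

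The input of the function $F$ consists of $s_0\in\{0,1\}^{2\mu}$ and $d$ *blocks*. Block $i$ contains

- $s_i\in\{0,1\}^t$ and $z_i\in\{0,1\}^{2w}$;
- for each $\mathbf a\in\Sigma^q$, a bit $c_{i,\mathbf a}$ and *masks* $y_{i,\mathbf a,1},\dots,y_{i,\mathbf a,q}\in\{0,1\}^w$.

With inner products taken modulo 2, define

$$(e_i,x_i)=s_0\oplus\Gamma(s_1)\oplus\dots\oplus\Gamma(s_i),$$

$$\mathrm{pad}_{i,\mathbf a}=\bigoplus_{j=1}^q\big\langle y_{i,\mathbf a,j},\,T_i(v_j(e_i),a_j,x_i,z_i)\big\rangle,\qquad b_{i,\mathbf a}=c_{i,\mathbf a}\oplus\mathrm{pad}_{i,\mathbf a}.$$

Block $i$ is *valid* if the bits $b_{i,\mathbf a}$ with $\mathbf a\in S(e_i)$ have a common value $b_i$. We set $F=1$ iff all blocks are valid and $b_1\oplus\dots\oplus b_d=1$. There are $O(\mu+dt+d^3)=O(\log n)$ variables, so the truth table can be written in polynomial time.

**Lemma 4** If the system is satisfiable, then $\|F\|=O(d^2w\Lambda)$ for every $T$.

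**Proof** Let $\rho$ be a satisfying assignment, and let $\rho(e)$ be its tuple on constraint $e$. Writing $[\cdot]$ for the truth value of a condition, we have

$$F=\bigwedge_i[\text{block }i\text{ is valid}]\ \wedge\ \bigoplus_ib_{i,\rho(e_i)} .\tag{1}$$

Consider the $j$-th inner product in $b_{i,\mathbf a}$, where $\mathbf a$ is either a fixed tuple or $\rho(e_i)$. In both cases, the symbol $a_j$ is a function $a(v)$ of $v=v_j(e_i)$ alone. The inner product therefore equals

$$\bigvee_{\pi\in\{0,1\}^w}\Big([\langle y_{i,\mathbf a,j},\pi\rangle=1]\wedge\bigvee_v\Big([v_j(e_i)=v]\wedge\bigvee_x\Big([x_i=x]\wedge\bigvee_{z:\,T_i(v,a(v),x,z)=\pi}[z_i=z]\Big)\Big)\Big).$$

This expression has a constant number of levels. By Proposition 2, its value of $\|\cdot\|$ is at most a constant times the sum of $\|\cdot\|$ over its brackets. By Proposition 3, each bit of $(e_i,x_i)$ has $\|\cdot\|\le(\log n)^{O(1)}$. The brackets contribute as follows.

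1. There are exactly $\Lambda$ brackets $[z_i=z]$, since each triple $(v,x,z)$ appears under one $\pi$. Each contributes $O(w)$.
2. There are $2^w|V|2^\mu$ brackets $[x_i=x]$. Each contributes $(\log n)^{O(1)}$.
3. There are $O(2^w|V|)$ other brackets. By a case distinction on $e_i$, each contributes $2^\mu(\log n)^{O(1)}$.

Since $2^w$ exceeds every fixed power of $\log n$, the total is $O(w\Lambda)$. The selected bit $c_{i,\rho(e_i)}$ and the condition $[\mathbf a\in S(e_i)]$ are handled as in item 3.

As $q$ is constant, $\|b_{i,\mathbf a}\|$ and $\|b_{i,\rho(e_i)}\|$ are $O(w\Lambda)$. The validity of block $i$ is

$$\bigvee_{b\in\{0,1\}}\ \bigwedge_{\mathbf a\in\Sigma^q}\big([\mathbf a\notin S(e_i)]\vee[b_{i,\mathbf a}=b]\big),$$

which has $\|\cdot\|=O(dw\Lambda)$. Applying Propositions 2 and 3 to (1) proves the lemma. □

Let $k=\lceil\log(Cd^2w\Lambda)\rceil$, where $C$ is the constant of Lemma 4. It remains to treat a no-instance.

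Define a distribution $\mathcal D_T$ on inputs as follows. Choose all the variables, and also bits $b_1,\dots,b_d$, uniformly. Then reset $c_{i,\mathbf a}$ to $b_i\oplus\mathrm{pad}_{i,\mathbf a}$ for every $i$ and every $\mathbf a\in S(e_i)$. On these inputs $F=\bigoplus_ib_i$. Put

$$\mathrm{cor}_T(\varphi)=\mathbb E_{\mathcal D_T}(-1)^{\varphi\oplus F},\qquad g=(R/8)^{1/q},\qquad\kappa=\frac{g\,d\,w\Lambda}{32q}.$$

**Lemma 5** For a no-instance and any fixed Boolean function $\varphi$,

$$\Pr_T\big[\mathrm{cor}_T(\varphi)>3e^{-d/128}\big]<2^{-\kappa}.$$

**Proof** Suppose not, and condition $T$ on this event.

We first fix some of the words, following [27]. Choose a maximal set $B$ of word positions on which $T$ takes some value with probability at least $2^{-w|B|/2}$. The empty set has this property, so $B$ exists. The probability of any value is at most $2^{\kappa-w|B|}$, and hence

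$$|B|\le2\kappa/w=g\,d\Lambda/(16q).$$

Condition also on that value. By maximality, on any set $J$ of positions disjoint from $B$, every value now has probability at most $2^{-w|J|/2}$. We show that the mean of $\mathrm{cor}_T(\varphi)$ under this distribution is at most $3e^{-d/128}$, which is a contradiction.

Call block $i$ *exposed* if, for some $\mathbf a\in S(e_i)$, all $q$ positions used by $\mathrm{pad}_{i,\mathbf a}$ lie in $B$. For fixed $i,x,z$, give each variable $v$ the list $\{a:(i,v,a,x,z)\in B\}$. Call a list *long* if it has more than $g$ elements. There are at most $|B|/g$ long lists in all. For uniform $i,e,x,z$, the constraint $e$ therefore meets a long list with probability at most

$$\frac{2q|B|}{g\,d\Lambda}\le\frac18 .$$

Now fix $i,x,z$, and assign to each variable a random element of its list, or any symbol if the list is empty. A constraint that exposes the block and meets no long list is satisfied with probability at least $g^{-q}$. Such constraints thus form at most a $g^q/R=1/8$ fraction.

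Hence the expected number of exposed blocks is at most $d/4$. The triples $(e_i,x_i,z_i)$ form a stationary walk on a Cayley graph, whose nontrivial eigenvalues are at most $1/2$ in absolute value by (B). By (C), at least $d/2$ blocks are unexposed, except with probability $2e^{-d/128}$.

Fix $s_0$ and all $s_i,z_i$ so that at least $d/2$ blocks are unexposed. Fix also the bits $c_{i,\mathbf a}$ with $\mathbf a\notin S(e_i)$. For each choice $y$ of the masks, expand $(-1)^\varphi$ in the Fourier basis of the remaining bits $c_{i,\mathbf a}$. The coefficients $\hat\varphi_y(Q)$ are indexed by sets $Q$ of pairs $(i,\mathbf a)$ with $\mathbf a\in S(e_i)$.

After we multiply by $(-1)^F$ and average over $b_1,\dots,b_d$, a set $Q$ survives only if it contains an odd number of pairs from every block. The mean correlation is thus

$$\mathbb E_y\sum_{Q\text{ surviving}}\hat\varphi_y(Q)\,\chi_y(Q),\qquad\text{where }\ \chi_y(Q)=\mathbb E_T\prod_{(i,\mathbf a)\in Q}(-1)^{\mathrm{pad}_{i,\mathbf a}} .$$

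By Parseval's identity and the Cauchy–Schwarz inequality, its square is at most $\sum_Q\mathbb E_y\chi_y(Q)^2$, the sum being over surviving sets.

The masks are independent and uniform. So $\mathbb E_y\chi_y(Q)^2$ is the probability that two independent samples of $T$ agree on all positions used by $Q$. A surviving set uses a position outside $B$ in each unexposed block. This probability is therefore at most $2^{-wd/4}=2^{-2d^2}$.

There are at most $2^{d^2}$ sets $Q$. The overall mean correlation is thus at most $2e^{-d/128}+2^{-d^2/2}\le3e^{-d/128}$. □

The next lemma is Tal's argument [17]. We include a proof of the form that we need.

**Lemma 6** Let $u\ge2$ and $s\ge u^2$ be integers, and let $L(f)\le s$. Under any distribution, $f$ has correlation at least $u^{-O(u)}$ with a parity of $O(u)$ functions, each of which is constant or has a formula with at most $s/u^2$ leaves.

**Proof** Put $r=u^2$. In a minimum formula for $f$, call a node *heavy* if it has more than $s/r$ leaves below it, and *light* otherwise. We may assume that the root is heavy. Fewer than $r$ heavy nodes have no heavy child, and fewer than $r$ have two. The other heavy nodes form at most $2r$ paths.

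Cut these paths greedily into segments, so that the light children of each segment have at most $s/r$ leaves in total. Two consecutive segments of a path together have more than $s/r$ such leaves. Hence there are at most $4r$ segments.

A segment is monotone in the value $z$ that enters it from the heavy node below. It therefore computes $f_0\vee(f_1\wedge z)$, where $f_0$ and $f_1$ are its restrictions to $z=0$ and $z=1$. Thus $f$ is given by a formula with at most $10r$ leaves, whose inputs are functions of the required size.

Apply (D) to this outer formula, with inputs written as $\pm1$. The resulting multilinear polynomial $P$ has degree $O(u)$ and satisfies $(-1)^fP\ge1/3$ everywhere. It has $u^{O(u)}$ monomials, with coefficients at most 2 in absolute value. Some monomial or its negation has the required correlation. □

Choose $u=\lfloor c_1d/\log d\rfloor$, with the constant $c_1>0$ so small that the correlation in Lemma 6 exceeds $3e^{-d/128}$. Since $F$ has $O(\log n)$ variables, the number of parities in Lemma 6 is $2^{O((s/u)\log\log n)}$. This is at most $2^{\kappa-1}$ for

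$$s=\lfloor c_2\kappa u/\log\log n\rfloor$$

and a small constant $c_2>0$. Note that $s\ge u^2$.

By Lemma 5 and the union bound, with probability at least $1/2$ none of these parities has correlation above $3e^{-d/128}$ under $\mathcal D_T$. In that case Lemma 6 gives

$$L(F)>s=\Omega\Big(\frac{g\,d^2w\Lambda}{(\log\log n)^2}\Big)=2^k\cdot\Omega\Big(\frac{(\log n)^{1/(3c_0q^2)}}{(\log\log n)^2}\Big).$$

Since $\log N=O(\log n)$, we may take $\delta=1/(4c_0q^2)$. The remaining statements follow from $L(f)\le2^{D(f)}$. □

### 3.3 Hardness of Learning

Consider a learner that receives a size bound $s$ and an accuracy $\epsilon$, and may ask membership queries to a target of size at most $s$. It runs in time polynomial in $s$, $1/\epsilon$ and the number of variables. With probability at least $2/3$, it must output a hypothesis with error at most $\epsilon$ under the uniform distribution. We apply the argument of [28], which is also used in [3].

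**Corollary 1** Unless NP = RP, no such learner learns switching networks by networks with at most $(1+\varepsilon_0)s$ contacts. Likewise, none learns formulas on $m$ variables by formulas with at most $m^\delta s$ leaves.

**Proof** Apply Theorem 1 with $s=k$, or Theorem 2 with $s=2^k$. Run the learner within its time bound with $\epsilon=1/(2N)$, answering its queries from the truth table. Accept if the hypothesis meets the size limit and agrees with the whole table.

A yes-instance is accepted with probability at least $2/3$, and a no-instance with probability at most $1/2$. Hence NP ⊆ BPP, which implies NP = RP. □

## 4 Conclusion

We have shown that minimum switching network size and minimum circuit depth are NP-complete for completely specified functions. For series-parallel networks, the hardness extends to a polylogarithmic approximation factor.

The reductions are randomized, and the constants $\varepsilon_0$ and $\delta$ are small. We have not obtained an unbounded factor for general networks. Our proofs also do not settle the minimum *size* of a circuit, because fan-out lets a circuit share the information that our reductions force to be repeated.

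## References

[1] C. E. Shannon : "The Synthesis of Two-Terminal Switching Circuits", Bell System Tech. J., Vol.28 (1949).

[2] B. A. Trakhtenbrot : "A Survey of Russian Approaches to Perebor (Brute-Force Search) Algorithms", Annals of the History of Computing, Vol.6 (1984).

[3] Y. Takenaga and S. Yajima : "NP-completeness of Minimum Binary Decision Diagram Identification Problems", RIMS Kôkyûroku, Vol.833, pp.242-249 (1993).

[4] K. Hirata, S. Shimozono and A. Shinohara : "On the Hardness of Approximating the Minimum Consistent OBDD Problem", Proc. SWAT (1996).

[5] P. Chalermsook, B. Laekhanukit and D. Nanongkai : "Pre-Reduction Graph Products: Hardnesses of Properly Learning DFAs and Approximating EDP on DAGs", Proc. FOCS (2014).

[6] D. Sieling : "The Complexity of Minimizing and Learning FBDDs", ECCC TR99-001, revision 1.

[7] S. J. Friedman and K. J. Supowit : "Finding the Optimal Variable Ordering for Binary Decision Diagrams", IEEE Trans. Comput., Vol.39 (1990).

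[8] S. Hirahara : "NP-Hardness of Learning Programs and Partial MCSP", Proc. FOCS (2022).

[9] L. Glinskih and A. Riazanov : "Partial Minimum Branching Program Size Problem Is ETH-Hard", Proc. ITCS (2025).

[10] W. J. Masek : "Some NP-complete Set Covering Problems", manuscript (1979).

[11] R. Ilango : "Constant Depth Formula and Partial Function Versions of MCSP are Hard", Proc. FOCS (2020).

[12] R. Ilango : "The Minimum Formula Size Problem is (ETH) Hard", Proc. FOCS (2021).

[13] E. Allender, M. Koucký, D. Ronneburger and S. Roy : "The Pervasive Reach of Resource-Bounded Kolmogorov Complexity in Computational Complexity Theory", J. Comput. Syst. Sci., Vol.77 (2011).

[14] R. M. Gray and A. D. Wyner : "Source Coding for a Simple Network", Bell System Tech. J., Vol.53 (1974).

[15] A. D. Wyner : "The Common Information of Two Dependent Random Variables", IEEE Trans. Inf. Theory, Vol.21 (1975).

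[16] O. B. Lupanov : "On the Synthesis of Contact Networks", Dokl. Akad. Nauk SSSR, Vol.119 (1958).

[17] A. Tal : "Formula Lower Bounds via the Quantum Method", Proc. STOC (2017).

[18] D. Buchfuhrer and C. Umans : "The Complexity of Boolean Formula Minimization", J. Comput. Syst. Sci., Vol.77 (2011).

[19] P. Berman and M. Karpinski : "On Some Tighter Inapproximability Results", Proc. ICALP (1999).

[20] V. M. Prabhakaran and M. M. Prabhakaran : "Assisted Common Information with an Application to Secure Two-Party Sampling", IEEE Trans. Inf. Theory, Vol.60 (2014).

[21] P. Raghavendra and N. Tan : "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies", Proc. SODA (2012).

[22] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra : "PCP Characterizations of NP: Toward a Polynomially-Small Error-Probability", Computational Complexity, Vol.20 (2011).

[23] N. Alon, O. Goldreich, J. Håstad and R. Peralta : "Simple Constructions of Almost k-wise Independent Random Variables", Random Structures and Algorithms, Vol.3 (1992).

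[24] A. Healy : "Randomness-Efficient Sampling within NC¹", Computational Complexity, Vol.17 (2008).

[25] B. W. Reichardt : "Reflections for Quantum Query Algorithms", Proc. SODA (2011).

[26] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf : "Quantum Lower Bounds by Polynomials", J. ACM, Vol.48 (2001).

[27] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman : "Rectangles Are Nonnegative Juntas", SIAM J. Comput., Vol.45 (2016).

[28] L. Pitt and L. G. Valiant : "Computational Limitations on Learning from Examples", J. ACM, Vol.35 (1988).
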